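# A Note on the Number of Points Needed to Make a Polynomial Support Vector Machine Degenerate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rifkin, Pontil and Verri showed that one added training point can make any linear Support Vector Machine (SVM) degenerate, meaning that $\mathbf w=\mathbf 0$ is optimal. We ask how many points are needed for the kernel $(1+x\cdot z)^k$ on $\mathbb R^d$, which has $M=\binom{d+k}{k}-1$ nonconstant features. The added points may lie anywhere and carry either label, and we count them in the worst case over training sets. For $k=2$ the answer is exactly $d+1$. For $k\ge3$ it is $(1+o(1))M/d$ when $d\to\infty$, and also when $d\le2$ and $k\to\infty$. For fixed $d\ge3$ and $k\to\infty$ we determine it within a factor $32/27+o(1)$, and show that it exceeds the parameter count $M/(d+1)$ by a factor of at least $1+2^{-d}-o(1)$. If all dual coefficients must also be at bounds, the answer is $(1+o(1))M/d$ throughout the range $d\ge2$, $k\ge3$, as $d+k\to\infty$.

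## 1 Introduction

A training problem is a list $(x_1,y_1),\dots,(x_l,y_l)$ with $x_i\in\mathbb R^d$ and $y_i\in\{-1,1\}$. We assume that both labels occur, and we allow repeated points. Let $\Phi$ be the feature map of the kernel $(1+x\cdot z)^k$. Its coordinates are positive multiples of the monomials of degree at most $k$. For a penalty $C>0$, the SVM is defined by the dual pair of programs

$$\text{(P)}\qquad \min_{\mathbf w,b}\ \tfrac12\|\mathbf w\|^2+C\sum_i\max\{0,\,1-y_i(\mathbf w\cdot\Phi(x_i)+b)\},$$

$$\text{(D)}\qquad \max_{\Lambda}\ \sum_i\lambda_i-\tfrac12\Big\|\sum_i\lambda_iy_i\Phi(x_i)\Big\|^2,\qquad \sum_i\lambda_iy_i=0,\quad 0\le\lambda_i\le C.$$

Rifkin, Pontil and Verri [1] studied dual solutions with every $\lambda_i\in\{0,C\}$, for which the usual rule for finding $b$ fails; see also Burges and Crisp [2]. They characterized the problems with $\mathbf w=\mathbf 0$, and deduced that a single new point can always bring this about. They also remarked that their analysis carries over to kernels. The characterization does, but the new point is then a vector in feature space, and it need not be the image of any input. A related poisoning result of Koh, Steinhardt and Liang [3] concerns linear classifiers, and counts distinct points, each of which may be repeated many times. We know of no earlier determination of the number of points needed for $k\ge2$.

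The closest mathematical work is on Waring rank, which amounts to writing a functional on polynomials as a combination of few point evaluations. Over $\mathbb C$, a generic functional needs $\lceil (M+1)/(d+1)\rceil$ points, apart from $k=2$ and four other cases [4]. Blekherman and Teitler [5] showed that twice the generic number always suffices, also over $\mathbb R$. De Paris [6] showed that the complex worst case for $d=2$ is $k^2/4+O(k)$, and Buczyński and Michałek [7] study the analogous question for three-way tensors. These results allow arbitrary coefficients, so they give no upper bound for our problem. In a degenerate SVM, no coefficient exceeds $C$, and every coefficient in one class *equals* $C$.

In this note we obtain the following worst-case counts.

| Range | To force $\mathbf w=\mathbf 0$ | To force $\mathbf w=\mathbf 0$ with all $\lambda_i\in\{0,C\}$ |
|---|---|---|
| $k=2$ | $d+1$ | $d+1$ |
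| $k\ge3$, $d\to\infty$ | $\sim M/d$ | $\sim M/d$ |
| $d=1$ | $k+O(1)$ | between $k$ and $2k+2$ |
| $d=2$ | $k^2/4+O(k)$ | $k^2/4+O(k)$ |
| $d\ge3$ fixed, $k\to\infty$ | asymptotically between $\frac{1+2^{-d}}{d+1}M$ and $M/d$ | $\sim M/d$ |

The lower bounds hold for linearly separable data. The upper bounds use two borrowed ideas. The first, from [5], is to cover a neighborhood of zero and then rescale; since we cannot rescale coefficients, we dilate the points. The second is the stationarity argument of Ådlandsvik [8], Nenashev [9], and Blomenhofer and Casarotti [10], which we adapt to the affine group.

## 2 Degeneracy with Polynomial Kernels

Let $\Pi_j$ be the space of real polynomials of degree at most $j$ on $\mathbb R^d$, and let $h_j=\binom{d+j}{j}$ be its dimension. Write $\phi(x)=(x^\alpha)_{1\le|\alpha|\le k}\in\mathbb R^M$. The index sets of the two classes are $K_1$ and $K_{-1}$.

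**Definition 1** *A problem is* **degenerate** *if (P) has an optimal solution with $\mathbf w=\mathbf 0$. It is* **$\{0,C\}$-degenerate** *if, in addition, (D) has an optimal solution with every $\lambda_i\in\{0,C\}$.*

Theorem 4 of [1] asserts that the second condition implies the first, but this is not so. For the linear kernel and the examples $(1,1),(-1,-1)$, any $C<1/2$ gives $\Lambda=(C,C)$ and $\mathbf w=2C$. We therefore impose both conditions. The following lemma is essentially Theorem 7(a) of [1], and we include a direct proof.

**Lemma 2** *A problem is degenerate if and only if there is an $\omega\in[0,1]^l$, equal to $1$ on the whole of one class, such that*

$$\sum_i y_i\omega_if(x_i)=0\qquad\text{for all } f\in\Pi_k. \tag{1}$$

*That class is then no larger than the other, and the dual optimal solutions are exactly the vectors $C\omega$ of this form.*

PROOF: Taking $f=1$ gives the claim about sizes. Let $n$ be the size of the smaller class. The best value of (P) with $\mathbf w=\mathbf 0$ is $2Cn$. A feasible $\Lambda$ has the same sum on both classes, so its dual value is at most $2Cn$. Equality holds exactly when $\lambda_i=C$ on a class of size $n$ and $\sum_i\lambda_iy_i\Phi(x_i)=0$. Strong duality finishes the proof. $\square$

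A small example shows that one point no longer suffices. Take $d=1$ and $k=2$, with class $1$ at $\{0,1\}$ and class $-1$ at $\{3,4\}$. Suppose one new point $a$ makes the problem degenerate. By symmetry we may give it label $1$. Equation (1) with $f=x$ forces $a\ge6$. Then $f=(x-1)(a-x)$ is positive on class $-1$ and nonpositive on class $1$, contradicting (1). Two points do suffice, since $\{0,1,5\}$ and $\{-1,3,4\}$ have equal sums and equal sums of squares.

**Definition 3** *$N(d,k)$ is the least $t$ such that every training problem can be made degenerate by adding at most $t$ labeled points of $\mathbb R^d$. The points may depend on the problem. $N_0(d,k)$ is defined in the same way for $\{0,C\}$-degeneracy.*

Clearly $N\le N_0$, and by Lemma 2 neither depends on $C$. The single-point theorem of [1] says that $N(d,1)=1$.

**Theorem 4** *Let $k\ge2$ and $m=\lfloor k/2\rfloor$. Then*

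$$N_0(d,k)\ge\frac Md,\qquad N(d,k)\ge\max\Big\{h_m+h_{m-1}-1,\ \frac{M+h_{m-1}}{d+1}\Big\}.$$

*One linearly separable problem witnesses all three bounds.*

PROOF: Put $T=2M$. All three bounds are at most $T$, so we need only consider additions of $t\le T$ points.

Let $Z\subset\mathbb R^M$ consist of the vectors

$$\sum_{j=1}^{t_+}\omega_j\phi(a_j)-\sum_{j=1}^{t_-}\phi(b_j)$$

for which either $(d+1)t_++dt_-<M$, or all $\omega_j=1$ and $d(t_++t_-)<M$. This is a finite union of images of polynomial maps in fewer than $M$ variables, so it has measure zero.

Let $B$ be the closed unit ball centered at $p=(2,0,\dots,0)$. We choose $x_1,\dots,x_n\in B$ such that $V=\sum_i\phi(x_i)\notin Z$ and

$$\sum_{i=1}^n(1-\|x_i-p\|^2)\,g(x_i)^2>T\max_Bg^2\qquad\text{for all nonzero } g\in\Pi_m. \tag{2}$$

To obtain (2), take a finite subset of the interior of $B$ on which no nonzero $g\in\Pi_m$ vanishes identically, and repeat it often enough. Now append $M$ more points of $B$, which preserves (2). The partial derivatives of $\phi$ at interior points of $B$ span $\mathbb R^M$, because a nonconstant polynomial cannot have zero gradient on an open set. They therefore already span at some $M$ points. Hence the sums of $M$ values of $\phi$ on $B$ fill a set with nonempty interior, and we can arrange that $V\notin Z$.

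Let class $-1$ consist of the $x_i$, and let class $1$ consist of $n+T+1$ copies of the origin. Suppose the problem becomes degenerate after adding $t_+$ points $a_j$ with label $1$ and $t_-$ points $b_j$ with label $-1$, where $t=t_++t_-\le T$. Class $-1$ is still strictly smaller. Lemma 2 gives $c\ge0$ and $\omega_j\in[0,1]$ with

$$\sum_if(x_i)+\sum_jf(b_j)=c\,f(0)+\sum_j\omega_jf(a_j)\qquad\text{for all } f\in\Pi_k. \tag{3}$$

If $t_+<h_m-1$, some nonzero $g\in\Pi_m$ vanishes at the origin and at every $a_j$. For $f=g^2$, the left side of (3) is positive and the right side is zero. Hence $t_+\ge h_m-1$.

If $t_-<h_{m-1}$, some nonzero $g\in\Pi_{m-1}$ vanishes at every $b_j$. Take $f=(1-\|x-p\|^2)g^2$. By (2), the left side of (3) exceeds $T\max_Bg^2$. The right side is at most $t_+\max_Bg^2$, because $f\le0$ outside $B$ and $\omega_j\le1$. Hence $t_-\ge h_{m-1}$, and so $t\ge h_m+h_{m-1}-1$.

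Finally, since $\phi(0)=0$, equation (3) gives $V=\sum_j\omega_j\phi(a_j)-\sum_j\phi(b_j)$. As $V\notin Z$, we have $(d+1)t_++dt_-\ge M$. Therefore $(d+1)t\ge M+t_-\ge M+h_{m-1}$. If every $\omega_j$ is $0$ or $1$, then $V\notin Z$ also gives $dt\ge M$. $\square$

For the quadratic kernel this bound is exact.

**Theorem 5** *For every $d$, $N(d,2)=N_0(d,2)=d+1$.*

PROOF: Theorem 4 gives the lower bound. For the upper bound, write $\tilde x=(1,x)^T$. Condition (1) says that $\sum_iy_i\omega_i\tilde x_i\tilde x_i^T=0$.

Let $n_\pm=|K_{\pm1}|$. Start with $\omega=1$ on $K_{-1}$ and $\omega=0$ on $K_1$. Raise the weights in $K_1$ to $1$ one at a time, and then lower the weights in $K_{-1}$ to $0$ one at a time. At every stage one whole class has weight $1$. The sums $\sum_iy_i\omega_i\tilde x_i\tilde x_i^T$ form a sequence $S_s$, $-n_-\le s\le n_+$, in which $S_s$ has upper left entry $s$ and each step adds a matrix $\tilde x\tilde x^T$.

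Let $S_s$ have $\pi(s)$ positive and $\nu(s)$ negative eigenvalues. Then $\pi(s)\le n_+$ and $\nu(s)\le n_-$. Thus $s\mapsto\pi(s)-\nu(s)$ is a nondecreasing map of $\{-n_-,\dots,n_+\}$ into itself, and it has a fixed point $s$.

We may assume that the first row of $S_s$ is nonzero. Otherwise $s=0$, and the next vector $\tilde x$ lies outside the range of $S_0$. The next step then raises $\pi$ by one and leaves $\nu$ unchanged, so $1$ is a fixed point too.

Write $S_s=WJW^T$, where $J$ is diagonal with $\pi(s)$ entries $1$ and $\nu(s)$ entries $-1$. The first row $c$ of $W$ is nonzero, and $cJc^T=s=\mathbf 1J\mathbf 1^T$, where $\mathbf 1$ is the all-ones row. By Witt's theorem, the isometries of a nondegenerate real quadratic form act transitively on the nonzero vectors at which the form has a given value. So there is an $O$ with $OJO^T=J$ and $cO=\mathbf 1$.

The columns of $WO$ now have the form $\tilde u_j$, and $S_s=\sum_jJ_{jj}\tilde u_j\tilde u_j^T$. Add each $u_j$ with label $-J_{jj}$ and weight $1$. This uses $\operatorname{rank}S_s\le d+1$ points, and Lemma 2 applies. $\square$

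## 3 Degenerating Configurations

For higher degrees we begin with a set of points that cancels itself. By moving and dilating it, we make it cancel the data.

**Definition 6** *A* **configuration** *of size $t$ is a list $z_1,\dots,z_t\in\mathbb R^d$, with repetitions allowed, together with weights $e_j\in\{-1\}\cup(0,1]$ such that $\sum_je_jf(z_j)=0$ for all $f\in\Pi_k$. It is* **unit** *if every $e_j=\pm1$. Its* **defect** *is the dimension, modulo constants, of the space of $f\in\Pi_k$ with $\nabla f(z_j)=0$ for all $j$.*

Unit configurations are real solutions of the multidimensional Prouhet–Tarry–Escott equations [11]. Unions and affine images of configurations are again configurations. The simplest example is a *canceling pair*: one point listed twice, with weights $1$ and $-1$.

**Lemma 7**

*a. For a configuration of defect zero, the map $F(u_1,\dots,u_t)=\sum_je_j\phi(u_j)$ is onto $\mathbb R^M$.*

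*b. A configuration of size $t$ and defect $\delta$ gives $N(d,k)\le t+2\delta$. If it is unit, then $N_0(d,k)\le t+2\delta$.*

PROOF: (a) We have $F(z_1,\dots,z_t)=0$. A vector orthogonal to the image of the derivative there is the coefficient vector of a polynomial with no constant term and zero gradient at every $z_j$. It must be zero, so the derivative is onto, and the image of $F$ contains a neighborhood of $0$.

Given $V\in\mathbb R^M$, the vector $(R^{-|\alpha|}V_\alpha)_\alpha$ lies in this neighborhood for large $R$. If it equals $F(u)$, then $F(Ru)=V$.

(b) If the defect is positive, take a nonconstant $f$ that witnesses this, and add a canceling pair at a point where $\nabla f\ne0$. The defect drops. After at most $\delta$ such steps it is zero.

Now take a training problem, with labels named so that $|K_{-1}|\le|K_1|$. Choose $I\subseteq K_1$ with $|I|=|K_{-1}|$, and solve

$$F(u)=\sum_{i\in K_{-1}}\phi(x_i)-\sum_{i\in I}\phi(x_i).$$

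Add $u_j$ with label $\operatorname{sign}(e_j)$ and weight $|e_j|$. Give weight $1$ to $K_{-1}\cup I$ and weight $0$ to the other original points. Equation (1) holds for nonconstant monomials by the choice of $u$, and for constants because $\sum_je_j=0$. Every point labeled $-1$ has weight $1$, so Lemma 2 applies. $\square$

Each point imposes at most $d$ gradient conditions. To approach $M/d$, we need configurations in which almost none of these conditions is redundant. We will repeatedly use the identity

$$\sum_{j=0}^{2p-1}(-1)^jG(j\pi/p)=0, \tag{4}$$

which holds for every trigonometric polynomial $G$ of degree less than $p$. Put $c_j=\cos(j\pi/p)$ for $0\le j\le p$. Put $\gamma_j=(-1)^j$, except that $\gamma_0$ and $\gamma_p$ are halved. Then (4) gives

$$\sum_{j=0}^p\gamma_j\,g(c_j)=0\qquad\text{for every univariate polynomial } g \text{ with }\deg g<p. \tag{5}$$

**Theorem 8** *$N(1,k)\le k+3$, $N_0(1,k)\le2k+2$, and $N_0(2,k)\le k^2/4+O(k)$.*

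PROOF: On the line, use (5) with $p$ the even number in $\{k+1,k+2\}$. Both halved weights are positive, so this is a configuration of size at most $k+3$. Using (4) with $p=k+1$ instead, the points $\cos(j\pi/p)$, $0\le j<2p$, form a unit configuration of size $2k+2$. Both have more than $k$ distinct points, so both have defect zero. This proves the first two bounds. Lemma 7(a) also gives the following fact:

(†) Every linear functional on univariate polynomials of degree at most $k$ that vanishes on constants is a sum of $2k+2$ point evaluations with signs $\pm1$.

In the plane, let $p$ be the least odd integer greater than $k/2$. Give the grid point $(c_i,c_j)$ the weight $\gamma_i\gamma_j$. (The two colors of this checkerboard are known cubature nodes; see [12].) Every monomial in $\Pi_k$ has degree less than $p$ in one variable, so by (5) the weighted sum vanishes on $\Pi_k$.

The $(p-1)^2$ interior weights are $\pm1$. Divide the boundary into the top and bottom sides with their corners, and the left and right sides without them. Since $p$ is odd, the weights on each part sum to zero. By (†), each part can be replaced by $2k+2$ points on the same line with weights $\pm1$. We obtain a unit configuration of size $(p-1)^2+8(k+1)=k^2/4+O(k)$.

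It remains to show that its defect is $O(k)$. Suppose first that $\nabla f$ vanishes on the whole original grid, and write

$$f(\cos\theta,\cos\psi)=\sum_{|a|+|b|\le k}\hat f_{ab}\,e^{i(a\theta+b\psi)}.$$

The gradient of this function vanishes on $(\pi/p)\mathbb Z^2$. By discrete Fourier inversion, $\sum\hat f_{ab}\,(a,b)=(0,0)$, where the sum runs over any one residue class of $(a,b)$ modulo $2p$.

Let $a,b>0$ with $a+b\le k<2p$. The only other frequencies that could occur in its class are $(a-2p,b)$, $(a,b-2p)$ and $(a-2p,b-2p)$. The last has $\ell_1$ norm greater than $2p$. The norms of the first two add to $4p$, so at most one of them occurs. Neither is parallel to $(a,b)$, and therefore $\hat f_{ab}=0$. Since the function is even in each angle, $\hat f_{ab}=0$ whenever $ab\ne0$.

Thus $f$ is a sum of a polynomial in the first variable and a polynomial in the second. Such sums have dimension $2k$ modulo constants. Dropping the gradient conditions at the $4p$ boundary points adds at most $8p$ dimensions. The defect is at most $2k+8p$, and Lemma 7 applies. $\square$

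In higher dimensions we take many affine images of one small configuration. The next lemma bounds the number required. Its proof is given in Appendix A.

**Lemma 9** *Let $Y\subset\mathbb R^d$ be finite and nonempty, and let $\tau$ be the rank of the map $f\mapsto(\nabla f(y))_{y\in Y}$ on $\Pi_k$. There are $s\le M/\tau+\tau$ invertible affine images of $Y$ such that every $f\in\Pi_k$ whose gradient vanishes on all of them has degree less than $k$.*

**Theorem 10** *Let $k\ge3$.*

*a. For $d\ge2$,*

$$N_0(d,k)\le\frac{k+2}{k-1}\cdot\frac Md+4k(k+2)d.$$

*b. For every even $q\ge4$ and every $d>r$, where $r=(k-1)(q-2)$,*

$$N_0(d,k)\le\Big(\frac q{q-1}\Big)^{k-1}\frac M{d-r}+d\,q^{2k-2}+2h_{k-2}.$$

PROOF: We denote the coordinates of $\mathbb R^d$ by $X_1,\dots,X_d$.

(a) Let $Y$ be a regular $(2k+2)$-gon on the unit circle of the $(X_1,X_2)$-plane, with alternating signs. By (4) it is a unit configuration. On the circle, each partial derivative of $f\in\Pi_k$ is a trigonometric polynomial of degree at most $k-1$. If it vanishes on $Y$, it therefore vanishes on the whole circle.

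We compute $\tau$. For each $i\ge3$, the polynomials $X_i\,g(X_1,X_2)$ contribute $2k-1$ to the rank. Monomials of degree at least two in $X_3,\dots,X_d$ contribute nothing. A polynomial in $X_1,X_2$ has zero gradient on the circle exactly when it is a constant plus a multiple of $(X_1^2+X_2^2-1)^2$. These polynomials thus contribute $\binom{k+2}2-1-\binom{k-2}2=4k-3$. The contributions lie in different components of the gradient, so

$$\tau=(2k-1)d-1,\qquad (2k-2)d\le\tau\le2kd.$$

Take the $s$ images supplied by Lemma 9. They lie on $s$ ellipses. If $\nabla f$ vanishes on the images, it vanishes on the ellipses, and $f$ is constant on each ellipse. Suppose all $s$ constants are zero and $f\ne0$. Then $X_1^{k-\deg f}f$ has degree $k$ and zero gradient on the ellipses, contrary to Lemma 9. Hence $f$ is determined by the $s$ constants, and the defect is at most $s$. Lemma 7 gives $N_0\le(2k+4)(M/\tau+\tau)$, which implies (a).

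(b) Choose affinely independent $v_1,\dots,v_{q-1}\in\mathbb R^{q-2}$, and define $v_q$ by $\sum_{j=1}^q(-1)^jv_j=0$. With signs $(-1)^j$, the signed sum over these points vanishes on affine functions. For $q=4$ this is, up to an affine map, the four-point example of [1].

Let $Y\subset\mathbb R^r\subset\mathbb R^d$ be the product of $k-1$ copies of this set, with product signs. Since $2(k-1)>k$, every monomial in $\Pi_k$ has degree at most one in the variables of some factor. So $Y$ is a unit configuration of size $q^{k-1}$.

Products of affine functions, one from each factor, have degree at most $k-1$. Their restrictions to $Y$ span a space of dimension $(q-1)^{k-1}$. For such a product $g$ and any $i>r$, the gradient of $X_ig$ on $Y$ is $g$ times the $i$th coordinate vector. Hence

$$(d-r)(q-1)^{k-1}\le\tau\le d\,q^{k-1}.$$

Take the $s$ images supplied by Lemma 9. Add canceling pairs at $h_{k-2}$ points on which no nonzero element of $\Pi_{k-2}$ vanishes identically. If $\nabla f$ vanishes on this union, then $\deg f<k$. The partial derivatives of $f$ then lie in $\Pi_{k-2}$, so they are zero. The defect is zero, and $N_0\le sq^{k-1}+2h_{k-2}$, which implies (b). $\square$

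We can now match the upper and lower bounds.

**Theorem 11**

*a. $N_0(d,k)=(1+o(1))M/d$ as $d+k\to\infty$ with $d\ge2$ and $k\ge3$.*

*b. $N(d,k)=(1+o(1))M/d$ as $d\to\infty$, uniformly in $k\ge3$.*

*c. $N(1,k)=k+O(1)$, and both $N(2,k)$ and $N_0(2,k)$ equal $k^2/4+O(k)$.*

*d. For fixed $d\ge3$ and $k\to\infty$,*

$$(1+2^{-d}-o(1))\frac M{d+1}\le N(d,k)\le(1+o(1))\frac Md.$$

PROOF: (a) The lower bound is in Theorem 4. For $d=2$ we have $M/d=(k^2+3k)/4$, and Theorem 8 gives the upper bound.

Let $d\ge3$ and $k\ge4$. The ratio $\binom{d+k}k/d^2$ is nondecreasing in $d$, because $(k-2)d^2\ge3d+1$. Hence

$$\frac M{d^2}\ge\frac{\binom{k+3}3-1}9\ge\frac{k^3}{54}.$$

Theorem 10(a) now gives $N_0\le(1+O(1/k))M/d$, uniformly in $d\ge3$.

Given $\varepsilon>0$, it follows that $N_0\le(1+\varepsilon)M/d$ for all $d\ge2$ and all but finitely many $k\ge3$. For each remaining $k$, fix an even $q\ge4$ with $(q/(q-1))^{k-1}<1+\varepsilon$. As $d\to\infty$, the last two terms in Theorem 10(b) are $O(d^{k-2})$, while $M/d\sim d^{k-1}/k!$. So $N_0\le(1+\varepsilon)M/d$ for all but finitely many pairs $(d,k)$ in the stated range.

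(b) Combine (a) with $M/(d+1)\le N\le N_0$.

(c) The bound $h_m+h_{m-1}-1$ of Theorem 4 equals $2m$ for $d=1$ and $m^2+2m$ for $d=2$. Theorem 8 matches both.

(d) Apply (a) and Theorem 4, noting that $h_{m-1}/M\to2^{-d}$. $\square$

## 4 Other Losses and Further Remarks

The count $M/d$ also governs smooth losses. Replace the hinge in (P) by a convex differentiable loss $L$ with $L'(0)<0$, such as the logistic, squared hinge or square loss.

**Theorem 12** *For any such loss, consider training problems whose two classes initially have equal size. The worst-case number of added points needed to make $\mathbf w=\mathbf 0$ optimal is $(1+o(1))M/d$, as $d+k\to\infty$ with $d\ge2$ and $k\ge3$.*

PROOF: The upper bound in Theorem 11(a) comes from unit configurations. For equal classes, the construction in Lemma 7 gives every point weight $1$, so $\sum_iy_i\Phi(x_i)=0$ and $\sum_i y_i=0$. The convex objective then has zero gradient at $(\mathbf w,b)=(\mathbf 0,0)$.

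Conversely, if $(\mathbf 0,b)$ is optimal, then $L'(b)\sum_{K_1}\Phi(x_i)=L'(-b)\sum_{K_{-1}}\Phi(x_i)$. One of $L'(\pm b)$ is negative, and the constant coordinate shows that both are. So the two classes have the same mean of $\phi$. Start with $M$ copies of the origin in class $1$, and $M$ points in class $-1$ with $V=\sum_i\phi(x_i)$. With the notation of Theorem 4, the added points must satisfy

$$V=\frac{M+t_-}{M+t_+}\sum_j\phi(a_j)-\sum_j\phi(b_j).$$

The vectors of this form with $d(t_++t_-)<M$ form a null set, which $V$ can be chosen to avoid as before. $\square$

Theorem 9 of [1] shows that, for well separated classes, a degenerating point must lie at a distance that grows linearly with the size of the smaller class. The same rate appears here. Suppose the $l$ data points have norm at most $\rho>0$. In Lemma 7 we have $|V_\alpha|\le l\rho^{|\alpha|}$, so the added points can be taken to have norm $O_{d,k}(l\rho)$. In the example of Theorem 4, applying (3) to the first coordinate shows that some added point has norm at least $n/t$.

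For the Gaussian kernel there is no bound independent of the sample size. Distinct inputs have linearly independent features, so degeneracy requires every point of one class to coincide with a point of the other. If the original inputs are distinct, the number of points needed is exactly the size of the smaller class.

Two constants remain undetermined. The bounds in Theorem 11(d) differ by the factor $(1+1/d)/(1+2^{-d})$, which is at most $32/27$. On the line, we know only that $k\le N_0(1,k)\le2k+2$. Finally, the upper bounds for $k\ge3$ are existence results, and we make no claim about the cost of computing the added points.

## A Proof of Lemma 9

The exchange step below follows [10, Lemma 3.2]. That lemma assumes an irreducible group action, and the action of the affine group on $\Pi_k$ is reducible. We use instead the fact that the affine substitutions of any one polynomial of degree exactly $k$ span $\Pi_k$.

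PROOF: For an affine map $A$ of $\mathbb R^d$, define $R_Af=(\nabla f(Ay))_{y\in Y}$ on $\Pi_k$. The matrix of $R_A$ depends polynomially on $A$. By the chain rule, its rank is $\tau$ when $A$ is invertible. Let $E(A_1,\dots,A_i)$ be the common kernel of $R_{A_1},\dots,R_{A_i}$, and let $r_i$ be its largest codimension over invertible $A_1,\dots,A_i$. Then $r_0=0$, $r_1=\tau$ and $r_i\le M$.

Call a tuple of invertible affine maps *generic* if, for every $i$, each subtuple of length $i$ attains $r_i$. Maximal rank is expressed by the nonvanishing of minors, so the generic tuples of any given length form a dense open set.

Put $\rho_i=r_{i+1}-r_i$. For a generic tuple $(A_0,\dots,A_i)$,

$$\rho_i=\dim R_{A_0}E(A_1,\dots,A_i).$$

Hence $\tau=\rho_0\ge\rho_1\ge\dots\ge0$. Since $\sum_i\rho_i\le M$, the first index $i_0$ with $\rho_{i_0}<\tau$ is at most $M/\tau$. Among $\rho_{i_0},\dots,\rho_{i_0+\tau}$, two consecutive terms are equal. So there is an $s\le M/\tau+\tau$ with

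$$\rho_s=\rho_{s+1}<\tau.$$

Take a generic tuple $(A_0,A_1,\dots,A_s,B_1,\dots,B_s)$, and put $U=R_{A_0}E(A_1,\dots,A_s)$. Then $\dim U<\tau$. Consider two subtuples of length $s$ that omit $A_0$ and differ in one member. The images of their kernels under $R_{A_0}$ both have dimension $\rho_s$. Both contain the image of the kernel of their union, which has dimension $\rho_{s+1}=\rho_s$. So the two images coincide. Exchanging one member at a time gives

$$R_{A_0}E(B_1,\dots,B_s)=U. \tag{6}$$

We claim that $B_1Y,\dots,B_sY$ are the required images. Suppose that $f\in E(B_1,\dots,B_s)$ has degree $k$. For an affine map $H$ near the identity, replacing each $B_j$ by $H^{-1}B_j$ keeps the tuple generic and leaves $U$ unchanged. Also $f\circ H\in E(H^{-1}B_1,\dots,H^{-1}B_s)$. By (6),

$$R_{A_0}(f\circ H)\in U.$$

This condition is polynomial in $H$, so it holds for every affine $H$, including singular ones.

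Choose $v\in\mathbb R^d$ such that the univariate polynomial $g(u)=f(uv)$ has degree $k$. Taking $H(x)=(a\cdot x+c)v$ gives $f\circ H=g(a\cdot x+c)$. The translates of $g$ span all univariate polynomials of degree at most $k$. The span of the polynomials $f\circ H$ therefore contains $(a\cdot x)^j$ for every $a\in\mathbb R^d$ and $j\le k$, and these powers span $\Pi_k$. Thus $R_{A_0}\Pi_k\subseteq U$. This is impossible, because $R_{A_0}$ has rank $\tau>\dim U$. $\square$
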